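# A Short Proof of the Convergence Rate of Diffusion Models for Factorizable Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Kim, Ohn and Chae proved that a diffusion model with a sparse weight-sharing score network estimates a product of $d$-variate $\beta$-Hölder factors on $[-1,1]^D$ at the rate $n^{-\beta/(2\beta+d)}$, up to logarithms. We give a short, self-contained proof of a stronger statement. Each factor is replaced by a piecewise polynomial, the Gaussian convolution is computed exactly on every cell of a grid, and one small network is shared by all cells. A single construction covers all times and locations. The boundary smoothness assumption is dropped, every bound on the architecture is kept or reduced, and the logarithmic factor becomes $(\log n)^{5/2}$. One further paragraph removes weight sharing, at the price of a higher power of $\log n$.

**Keywords:** diffusion model, factorizable density, minimax rate, score matching, weight-sharing neural network

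## 1 Introduction

Let $X^1,\dots,X^n$ be independent draws from an unknown density $p_0$ on $[-1,1]^D$. If $p_0$ is only known to be $\beta$-Hölder, the minimax rate in total variation is $n^{-\beta/(2\beta+D)}$. Densities of Bayesian networks and Markov random fields have the additional structure
$$p_0(x)=\prod_{I\in\mathcal I}g_I(x_I),\qquad |I|\le d. \tag{1}$$
Kwon et al. (2026) showed that a diffusion model then attains the rate $n^{-\beta/(2\beta+d)}$, up to logarithms, without knowing $\mathcal I$.

The obstacle is that Gaussian noise destroys (1). Their proof divides space and time into four regions. It builds one network by quadrature in the interior, a second near the boundary and a third for large times, and then glues them together. Fan et al. (2025) obtained the rate with fully connected networks and without extra smoothness at the boundary. They report that the proof of their approximation theorem exceeds 100 pages.

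The argument given here never looks for structure or smoothness in the noisy density. It has three steps.

1. A relative perturbation of $p_0$ by $\eta$ changes the rescaled score by $O(\eta)$ in mean square norm, at every time. So we may replace each factor by its piecewise Taylor polynomial on a grid with $k$ intervals per axis.
2. After noising, the new function is exactly a sum of $k^D$ cell integrals. All are given by one explicit formula, which a network of polylogarithmic size evaluates to any polynomial accuracy.
3. That network is shared by all cells, and its inputs come from a table of $O(k^d)$ numbers. The whole sum therefore costs $O(k^d)$ parameters.

Several ingredients have precedents. Oko et al. (2023) introduced the exact diffusion of a spline approximation. For unstructured densities, Gao and Jiao (2026) use a piecewise polynomial surrogate, a Kullback–Leibler stability bound and truncated Gaussian moments at small noise, with a separate construction at large noise. Theirs is the closest precedent for steps 1 and 2. Sharing weights across a large sum is the idea of Kwon et al. (2026), and Kumar and Deb (2026) share tables of potentials in discrete diffusion models. Our contribution is to combine exact cell integrals with a shared table, which eliminates the regions, the quadrature and the gluing.

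The supporting arguments are standard in outline, and we prove them in full. The network calculus follows Yarotsky (2017) and Elbrächter et al. (2021), the covering argument follows Schmidt-Hieber (2020), and the sampling bound follows Chen et al. (2023). The oracle inequality is a variant of those in Yakovlev and Puchkin (2025), Stéphanovitch et al. (2025) and Kwon et al. (2026). We centre it at the approximating network, so it needs no pointwise bound on the true score. Apart from textbook facts, only the time-reversal formula and Girsanov's theorem are quoted.

Sections 2–4 describe the estimator, the networks and the densities. Section 5 states the results and Section 6 discusses their scope. The proofs are in the Appendix.

### 1.1 Notations and Definitions

Write $[k]=\{1,\dots,k\}$ and $r=\lceil\beta\rceil-1$. The class $\mathcal H^{\beta,K}(A)$ consists of the functions on $A$ for which the sup norms of the derivatives of order at most $r$, and the $(\beta-r)$-Hölder seminorms of those of order $r$, sum to at most $K$. The density of $\mathcal N(0,\sigma^2\mathbb I_D)$ is $\phi_\sigma$, and $\phi$ is the univariate standard normal density.

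Let $\rho(u)=u\vee0$, applied coordinatewise. A *box* is a product of compact intervals, and $\operatorname{clip}_\Omega$ is the projection onto a box $\Omega$. It is a ReLU network, since $\operatorname{clip}_{[a,b]}(u)=a+\rho(u-a)-\rho(u-b)$.

Constants $C$, and those hidden in $\lesssim$ and $O(\cdot)$, may change from line to line. They depend only on the fixed quantities $\beta,d,D,K,\tau_1,\underline\tau,\overline\tau,\tau_{\min},\tau_{\max}$ introduced below, and in Appendix C also on the constant $F$ of Section 5.2. The sample size $n$ is always large in terms of these quantities.

## 2 Diffusion Models

The forward process is $\mathrm dX_t=-\alpha_tX_t\,\mathrm dt+\sqrt{2\alpha_t}\,\mathrm dB_t$ with $X_0\sim p_0$. At a fixed time we may write
$$X_t=\mu_tX_0+\sigma_tZ,\qquad \mu_t=e^{-\int_0^t\alpha_s\,\mathrm ds},\qquad\sigma_t^2=1-\mu_t^2,$$
with $Z$ standard normal and independent of $X_0$. Let $p_t$ be the density of $X_t$ and $f_0(x,t)=\nabla\log p_t(x)$ its score. Differentiation under the integral gives
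$$\sigma_tf_0(X_t,t)=-\mathbb E[Z\mid X_t]. \tag{2}$$

Fix $\underline T=n^{-\tau_{\min}}$ and $\overline T=\tau_{\max}\log n$. The loss and the risk of $f:\mathbb R^{D+1}\to\mathbb R^D$ are
$$\ell_f(x)=\int_{\underline T}^{\overline T}\mathbb E\Big\|f(\mu_tx+\sigma_tZ,t)+\frac Z{\sigma_t}\Big\|_2^2\mathrm dt,\qquad \mathcal E(f)=\int_{\underline T}^{\overline T}\!\!\int\|f-f_0\|_2^2(x,t)\,p_t(x)\,\mathrm dx\,\mathrm dt.$$
By (2) and Pythagoras' theorem (Vincent, 2011),
$$\mathbb E\,\ell_f(X_0)=\mathcal E(f)+\mathbb E\,\ell_{f_0}(X_0). \tag{3}$$

Given a class $\mathcal F$, let $\widehat f$ be a measurable minimizer of $\sum_i\ell_f(X^i)$ over $\mathcal F$. The estimator $\widehat p$ is the density at time $\overline T-\underline T$ of the solution of
$$\mathrm dY_t=\alpha_{\overline T-t}\{Y_t+2\widehat f(Y_t,\overline T-t)\}\,\mathrm dt+\sqrt{2\alpha_{\overline T-t}}\,\mathrm dB_t,\qquad Y_0\sim\phi_1. \tag{4}$$

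## 3 Sparse Weight-Sharing Neural Networks

We use the class of Kwon et al. (2026). Fix a depth $L$, widths $\mathbf d=(d_1,\dots,d_{L+1})$, multiplicities $\mathbf m=(m_1,\dots,m_{L-1})$ and a family $\mathcal P_{\mathbf m}$ of permutation matrices $Q_i^{(j)},R_i^{(j)}$. Then $\mathcal F_{\rm WSNN}(L,\mathbf d,s,M,\mathcal P_{\mathbf m})$ consists of the maps
$$z\mapsto W_L(h_{L-1}\circ\dots\circ h_1)(z)+b_L,\qquad h_i(z)=\rho\Big(\sum_{j=1}^{m_i}R_i^{(j)}\big(W_iQ_i^{(j)}z+b_i\big)\Big). \tag{5}$$
The parameters $W_i\in\mathbb R^{d_{i+1}\times d_i}$ and $b_i\in\mathbb R^{d_{i+1}}$ have at most $s$ nonzero entries in total, all in $[-M,M]$. A network is *plain* if every $m_i$ is $1$ and all permutations are identities.

The following reading of (5) is all we need. Let $\mathcal A:\mathbb R^a\to\mathbb R^b$ be affine. A *copy* of $\mathcal A$ reads $a$ distinct neurons of one layer and adds its output to the pre-activations of $b$ distinct neurons of the next. **A layer made of $m$ copies of $\mathcal A$ has the form (5) with $m_i=m$, and it costs only the nonzero coefficients of $\mathcal A$.** To see this, pad the matrix and bias of $\mathcal A$ with zeros to get $W_i$ and $b_i$. Let $Q_i^{(j)}$ bring the neurons read by copy $j$ to the first $a$ positions, and let $R_i^{(j)}$ send the first $b$ positions to the neurons it writes.

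## 4 Factorizable Densities

Suppose that (1) holds with $g_I\in\mathcal H^{\beta,K}([-1,1]^{|I|})$ and $1\le d\le D$. For every $I\subseteq[D]$ with $|I|\le d$, fix a $d$-element set containing $I$. Regard $g_I$ as a function of those $d$ variables, with $g_I=1$ if $I\notin\mathcal I$. This gives
$$p_0(x)=\prod_{j=1}^Jg_j(x_{I_j}),\qquad g_j\in\mathcal H^{\beta,K\vee1}([-1,1]^d),$$
on the cube. The number $J\le2^D$ and the $d$-element sets $I_j$ depend only on $(d,D)$, and these sets cover $[D]$.

Cutting $[-1,1]$ into $l$ equal intervals divides $[-1,1]^d$ into cells indexed by $[l]^d$. We ignore their boundaries, which are null sets. Let $g_{j,l}$ be equal on each cell to the degree-$r$ Taylor polynomial of $g_j$ at the centre of that cell. The coefficients of these polynomials in the monomial basis are bounded by $C$, and
$$\|g_j-g_{j,l}\|_\infty\le Cl^{-\beta}. \tag{6}$$

## 5 Main Results

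### 5.1 Assumptions

As in Kwon et al. (2026), $p_0$ is supported on $[-1,1]^D$, $0<\underline\tau\le\alpha_t\le\overline\tau$, and all derivatives of $\alpha_t$ of positive order are bounded by $1$. We use two of their three conditions on $p_0$.

- **(S)** The factorization (1) holds, $p_0\in\mathcal H^{\beta,K}([-1,1]^D)$, and $g_I\in\mathcal H^{\beta,K}([-1,1]^{|I|})$ for each $I\in\mathcal I$.
- **(L)** $p_0\ge\tau_1>0$ on $[-1,1]^D$.

Their third condition, **(B)**, bounds derivatives of all orders near the boundary of the cube. We do not assume it.

### 5.2 Convergence Rate

Put $k=\lceil n^{1/(2\beta+d)}\rceil$. For a constant $F\ge7$, let
$$\mathcal F_\infty=\big\{f:\ \|f(x,t)\|_\infty\le F\sqrt{\log n}/\sigma_t\ \text{ for all }x\in\mathbb R^D,\ t>0\big\}.$$

**Theorem 1.** *Assume (S) and (L), and let*
$$\tau_{\min}\ge\frac{2\beta}{(2\beta+d)(\beta\wedge1)},\qquad\tau_{\max}\ge\frac{\beta}{\underline\tau(2\beta+d)}.$$
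*For all large $n$ there is a class $\mathcal F_{\rm WSNN}$, not depending on $p_0$, $\mathcal I$ or $F$, with*
$$L\le C(\log n)^2,\quad\|\mathbf d\|_\infty\le Ck^D\log n,\quad s\le Ck^d,\quad M\le n^C,\quad\|\mathbf m\|_\infty\le k^D, \tag{7}$$
*such that the estimators based on $\mathcal F=\mathcal F_{\rm WSNN}\cap\mathcal F_\infty$ satisfy*
$$\mathbb E\big[\mathcal E(\widehat f)^{1/2}\big]+\mathbb E\big[d_{\rm TV}(p_0,\widehat p)\big]\le C_F\,n^{-\frac\beta{2\beta+d}}(\log n)^{5/2}.$$
*Here $C_F$ may depend on $F$ as well.*

This contains the main theorem of Kwon et al. (2026, Section 5.2). Their conditions on $\tau_{\min}$ and $\tau_{\max}$ imply ours, and the remaining bounds compare as follows, up to constants.

| | Kwon et al. (2026) | Theorem 1 |
|---|---|---|
| Assumptions | (S), (L), (B) | (S), (L) |
| $L$ | $(\log n)^6\log\log n$ | $(\log n)^2$ |
| $\Vert\mathbf d\Vert_\infty$ | $k^{d(D+1)}$ | $k^D\log n$ |
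| $s$ | $k^d(\log n)^5\log\log n$ | $k^d$ |
| $\log M$ | $(\log n)^6$ | $\log n$ |
| $\Vert\mathbf m\Vert_\infty$ | $k^{dD}$ | $k^D$ |
| Logarithmic factor in the rate | $(\log n)^{2D+2\beta+1}+(\log n)^{10}$ | $(\log n)^{5/2}$ |

Their statement uses one constant $C_1$ for the architecture, the envelope and the rate. To obtain that form, take $F=C_1$ large compared with the constant in (7), and note that $C_F(\log n)^{5/2}\le C_1(\log n)^{10}$ for large $n$.

**Remark.** Dropping (B) matters when $d<D$. Let $E_i$ be the operator that sets $x_i=1$. Each term of $\log p_0=\sum_I\log|g_I|$ omits a variable, so $\prod_{i=1}^D(1-E_i)\log p_0=0$. Expanding the product expresses $\log p_0$ through its restrictions to faces of the cube. If (B) is read as bounding every partial derivative near the boundary, which is how Kwon et al. use it, then $p_0$ is infinitely smooth on the whole cube. Theorem 1 also covers densities that are no smoother than $\beta$-Hölder.

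### 5.3 Approximation Theory

Theorem 1 follows from the next result, an oracle inequality and a sampling bound.

**Theorem 2.** *Assume (S) and (L), and let $\tau_{\min},\tau_{\max}>0$. For all large $n$ there is a class $\mathcal F_{\rm WSNN}$ satisfying (7), and not depending on $p_0$, $\mathcal I$ or $F$, that contains a network $f_*\in\mathcal F_\infty$ with*
$$\mathcal E(f_*)\le Ck^{-2\beta}\log n.$$

Weight sharing serves only to pay once for $k^D$ identical computations. A sparse grid (Smolyak, 1963; Dũng et al., 2018) has so few cells that each can have its own network. This gives the following variant, which is not needed for Theorem 1.

**Theorem 3.** *Under the assumptions of Theorem 1, its error bound holds with $(\log n)^{J+4}$ in place of $(\log n)^{5/2}$ for a class of plain networks with*
$$L\le C(\log n)^2,\qquad\|\mathbf d\|_\infty\vee s\le Ck^d(\log n)^{J+3},\qquad M\le n^C.$$

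## 6 Discussion

The approximation argument uses smoothness only through (6). It uses the lower bound (L) only to turn (6) into a relative error. All later operations are performed to accuracy $n^{-A}$ with $A$ as large as we wish, so small denominators and the boundary need no separate construction.

Fan et al. (2025) were the first to show that neither (B) nor weight sharing is necessary. Theorem 3 gives a short proof of this for sparse networks. It does not recover their result for fully connected networks or their Wasserstein bound. We do not claim that the exponent $5/2$ in Theorem 1 is optimal.

## Appendix A. Auxiliary Lemmas

We have $\mu_t\ge e^{-\overline\tau t}$ and $\sigma_t^{-2}\le1+(2\underline\tau t)^{-1}$. Hence
$$\mu_t,\sigma_t\in[n^{-C},1]\ \text{ on }[\underline T,\overline T],\qquad\int_{\underline T}^{\overline T}\sigma_t^{-2}\,\mathrm dt\lesssim\log n. \tag{8}$$

In what follows, maps and their domains may depend on $n$, but their dimensions do not. A plain network is *small* if it has depth $O(\log^2n)$, width $O(\log n)$ and weights bounded by $n^{O(1)}$. It then has $O(\log^4n)$ parameters. A map $G$ on a box is *elementary* if

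- the box, the values of $G$ and its Lipschitz constant are bounded by $n^C$, and
- for every fixed $A>0$, some small network is uniformly within $n^{-A}$ of $G$. The constants in "small" may depend on $A$.

**Lemma 4 (Calculus of elementary maps).**

*(a) Pairs $(G,H)$, compositions $H\circ G$ and restrictions to sub-boxes of elementary maps are elementary.*

*(b) On boxes bounded by $n^C$, clippings and polynomials of bounded degree are elementary, provided their coefficients are bounded by $n^C$.*

*(c) Let $a_0<\dots<a_N$ lie in $[-n^C,n^C]$, with $N\lesssim\log n$ and $a_i-a_{i-1}\ge n^{-C}$. A smooth function $g$ on $[a_0,a_N]$ is elementary if*
$$|g^{(j)}|\le n^C\,j!\,(a_i-a_{i-1})^{-j}\quad\text{on }[a_{i-1},a_i],\qquad i\in[N],\ j\ge0.$$

*Proof.* (a) The identity $u=\rho(u)-\rho(-u)$ carries a number through a layer, so small networks can be placed in parallel or in series. For a composition, clip the approximation of $G$ to the domain of $H$ and then apply the approximation of $H$. The error is at most $(1+\operatorname{Lip}H)n^{-A}$, and $A$ is arbitrary.

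(b) Affine maps and clippings are exact networks, so it suffices to treat one product. Let $\Delta(u)=2\rho(u)-4\rho(u-\frac12)$ and $h(u)=u-u^2$. On $[0,1]$ we have $4h=\Delta+h\circ\Delta$, and iteration gives Yarotsky's series
$$u^2=u-\sum_{j\ge1}4^{-j}\Delta^{\circ j}(u).$$
Truncate it and use $uv=b^2\big(|\frac{u+v}{2b}|^2-|\frac{u-v}{2b}|^2\big)$. For $b\ge1$ and $\delta\le\frac12$, this multiplies on $[-b,b]^2$ with error $\delta$, constant width, depth $O(\log(b/\delta))$ and weights $O(b^2)$.

(c) We have
$$g(u)=g(a_0)+\sum_{i=1}^N\big\{g(\operatorname{clip}_{[a_{i-1},a_i]}u)-g(a_{i-1})\big\},$$
so it suffices to treat each piece with constant width. After rescaling the argument and the value, we may assume $|u|\le\frac12$ and $|g^{(j)}|\le j!$. The Taylor polynomial of degree $l$ at $0$ then has coefficients $c_j\in[-1,1]$ and error at most $2^{-l}$.

Evaluate it by Horner's steps $v\mapsto c_j+uv$, whose exact values stay in $[-2,2]$. Use the multiplier from (b) with $b=3$. Each step at least halves the previous error and adds at most $\delta$, so the error never exceeds $2\delta\le1$. Take $l$ and $\log(1/\delta)$ to be large multiples of $\log n$. ∎

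**Lemma 5.** *The following maps are elementary: $1/u$ on $[n^{-C},n^C]$; $\mu_t^{\pm1}$ and $\sigma_t^{\pm1}$ on $[\underline T,\overline T]$; and, for each fixed integer $j\ge0$, $\psi_j(z)=\int_0^zu^j\phi(u)\,\mathrm du$ on $[-n^C,n^C]$.*

*Proof.* Lemma 4(c) applies to $1/u$ and $\sqrt u$ with dyadic pieces $[2^i,2^{i+1}]$. It applies to $e^{-u}$ and $\int_0^u\alpha_s\,\mathrm ds$ on $[0,C\log n]$ with unit pieces. Composition and (8) give $\mu_t^{\pm1}$ and $\sigma_t^{\pm1}$.

The function $\psi_j$ is entire and bounded on the strip $|\operatorname{Im}z|\le1$, so Cauchy's estimate gives $|\psi_j^{(i)}|\lesssim i!$ on $\mathbb R$. With unit pieces, it is therefore elementary on $[-\log n,\log n]$. Clipping the argument to this interval changes $\psi_j$ by $o(n^{-A})$ for every $A$. ∎

## Appendix B. Proofs for the Approximation Theory

Put $\kappa=1+2\sqrt{\log n}$ and $\Omega=[-\kappa,\kappa]^D\times[\underline T,\overline T]$, and write $(x^*,t^*)=\operatorname{clip}_\Omega(x,t)$. For a bounded function $q$ supported on $[-1,1]^D$, define
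$$q_t(x)=\int q(y)\,\phi_{\sigma_t}(x-\mu_ty)\,\mathrm dy,\qquad\Phi[q](x,t)=\big(q_t(x),\ \sigma_t\nabla q_t(x)\big).$$
The operator $\Phi$ is linear. The substitution $z=(\mu_ty-x)/\sigma_t$ gives
$$\Phi[q](x,t)=\mu_t^{-D}\int(1,z)\,q\Big(\frac{x+\sigma_tz}{\mu_t}\Big)\phi_1(z)\,\mathrm dz. \tag{9}$$

A *patch* is a function $P\mathbf 1_{\mathcal B}$, where $\mathcal B=\prod_i[a_i,b_i]\subseteq[-1,1]^D$ and $P$ is a polynomial of degree at most $Jr$ with coefficients bounded by $C$. Its *description* $\theta$ lists the endpoints $a_i,b_i$ and the coefficients of $P$. Descriptions lie in a fixed box $\Theta$.

**Lemma 6 (One formula for all cells).** *There is an elementary map $\Psi$ on $\Omega\times\Theta$ such that $\Psi(x,t,\theta)=\Phi[P\mathbf 1_{\mathcal B}](x,t)$ whenever $\theta$ describes the patch $P\mathbf 1_{\mathcal B}$.*

*Proof.* For a patch, the variable $z_i$ in (9) runs from $z_i^-=(\mu_ta_i-x_i)/\sigma_t$ to $z_i^+=(\mu_tb_i-x_i)/\sigma_t$. Expand the polynomial part of the integrand in monomials $z^\gamma$. Against $\phi_1$, each integrates to
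$$\prod_{i=1}^D\{\psi_{\gamma_i}(z_i^+)-\psi_{\gamma_i}(z_i^-)\}.$$
Thus (9) is a fixed polynomial in $x$, $\theta$, $\sigma_t$, $\mu_t^{-1}$ and the numbers $\psi_j(z_i^\pm)$ with $j\le Jr+1$. This expression defines $\Psi$ on all of $\Omega\times\Theta$, and it is elementary by Lemmas 4 and 5. ∎

**Lemma 7 (Stability of the score).** *If $|q/p_0-1|\le\eta\le\frac12$ on the cube, then for every $t>0$ we have $q_t\ge p_t/2$ and*
$$\sigma_t^2\,\mathbb E\|\nabla\log q_t(X_t)-f_0(X_t,t)\|_2^2\le16D\eta^2.$$

*Proof.* Let $w=q(X_0)/p_0(X_0)$ and $\bar w=\mathbb E[w\mid X_t]\ge\frac12$. Bayes' formula gives
$$\Phi[q](X_t,t)=p_t(X_t)\,\big(\bar w,\ -\mathbb E[wZ\mid X_t]\big).$$
By (2), $\sigma_t$ times the difference of the scores is $-\mathbb E[(w/\bar w-1)Z\mid X_t]$. Now use $|w/\bar w-1|\le4\eta$ and Jensen's inequality. ∎

**Lemma 8 (From $\Phi$ to the score).** *There are a constant $A$ and a small network $\widetilde H$, neither depending on $p_0$, with the following property. Let $q$ be as in Lemma 7, and let $\widetilde\Phi$ be continuous and within $n^{-A}$ of $\Phi[q]$ on $\Omega$. Then*
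$$f(x,t)=\widetilde H\big(\widetilde\Phi(x^*,t^*),t^*\big)$$
*belongs to $\mathcal F_\infty$, and $\mathcal E(f)\lesssim\eta^2\log n+(\log n)^2/n$.*

*Proof.* By (8) and (9), $\Phi[q]$ and $\widetilde\Phi$ take values in $[-n^C,n^C]^{D+1}$. On the product of this box with $[\underline T,\overline T]$, the map
$$H(U,V,t)=\sigma_t^{-1}\operatorname{clip}_{[-\kappa,\kappa]^D}\Big(\frac V{U\vee n^{-3}}\Big),\qquad U\in\mathbb R,\ V\in\mathbb R^D,$$
is elementary, and in particular $n^C$-Lipschitz. We can therefore choose $A$ and $\widetilde H$ so that
$$\big\|f(x,t)-H\big(\Phi[q](x^*,t^*),t^*\big)\big\|_\infty\le1/n\quad\text{for all }(x,t).$$
Since $\sigma_t$ increases and $\sigma_{\overline T}\ge\frac12$, we have $\sigma_{t^*}\ge\sigma_t/2$ for all $t>0$. Hence $\sigma_t\|f(x,t)\|_\infty\le2\kappa+1\le7\sqrt{\log n}$, and $f\in\mathcal F_\infty$.

Fix $t\in[\underline T,\overline T]$ and put $S=\sigma_tf_0(X_t,t)$. By (2) and Jensen's inequality, $\mathbb Ee^{\lambda S_i}\le e^{\lambda^2/2}$ for all real $\lambda$. So the event
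$$E=\big\{\|X_t\|_\infty\le\kappa,\ \ \|S\|_\infty\le\kappa,\ \ p_t(X_t)\ge2n^{-3}\big\}$$
satisfies $\mathbb P(E^c)\le4Dn^{-2}+2n^{-3}(2\kappa)^D\lesssim n^{-2}$.

On $E$ we have $q_t(X_t)\ge n^{-3}$, so $\sigma_tf(X_t,t)$ is within $1/n$ of the clipped value of $\sigma_t\nabla\log q_t(X_t)$. Clipping is a contraction and fixes $S$ on $E$, so Lemma 7 bounds the error there. On $E^c$, use the Cauchy–Schwarz inequality and $\mathbb E\|\sigma_tf(X_t,t)-S\|_2^4\lesssim(\log n)^2$. Together these give
$$\mathbb E\|\sigma_tf(X_t,t)-S\|_2^2\lesssim\eta^2+(\log n)/n.$$
Divide by $\sigma_t^2$ and integrate using (8). ∎

### B.1 Proof of Theorem 2

Let $q(x)=\prod_jg_{j,k}(x_{I_j})$ on the cube. By (6) and (L), $|q/p_0-1|\le Ck^{-\beta}\le\frac12$. On each cell $c\in[k]^D$ of the cube, $q$ is a patch, with description $\theta_c$ say. By Lemma 6,
$$\Phi[q](x,t)=\sum_{c\in[k]^D}\Psi(x,t,\theta_c). \tag{10}$$

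For $j\in[J]$ and $u\in[k]^d$, let the *record* $\vartheta_{j,u}$ list the endpoints of the $d$-dimensional cell $u$ and the coefficients of $g_{j,k}$ on it. There are $Jk^d$ records, each of bounded length. The description $\theta_c$ is a polynomial function of the $J$ records $\vartheta_{j,c_{I_j}}$, $j\in[J]$, and this function is the same for all $c$.

By Lemmas 4 and 6, one small network $\mathcal N$ therefore maps $(x,t)\in\Omega$ and these $J$ records to $\Psi(x,t,\theta_c)$ with error at most $n^{-A}k^{-D}$. Here $A$ is the constant of Lemma 8. Give $\mathcal N$ the additional exact output $k^{-D}t$.

We build $f_*$ from copies in the sense of Section 3. Between stages, a real number $y$ is stored as the pair $\rho(y),\rho(-y)$.

1. **Clip.** Compute $(x^*,t^*)$ with plain layers.
2. **Distribute.** Give each cell $c\in[k]^D$ a block of $J$ slots. The affine map
$$(x^*,t^*)\mapsto\big(x^*,t^*,\vartheta_{j,u}\big)_{j\in[J],\,u\in[k]^d},$$
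whose biases are the records, has $O(k^d)$ nonzero coefficients. Use one copy for each $v\in[k]^{D-d}$. Copy $v$ writes its $(j,u)$ component into slot $j$ of the cell with $c_{I_j}=u$ and $c_{[D]\setminus I_j}=v$. Every slot is written exactly once, so block $c$ now holds the input of $\mathcal N$ for cell $c$.
3. **Evaluate.** Apply the hidden layers of $\mathcal N$ to every block. Each layer consists of $k^D$ copies of one layer of $\mathcal N$.
4. **Add.** Let the $k^D$ copies of the output map of $\mathcal N$, paired with its negative, all write to the same neurons. By (10), these neurons store $t^*$ and a vector $\widetilde\Phi(x^*,t^*)$ within $n^{-A}$ of $\Phi[q](x^*,t^*)$.
5. **Divide.** Apply the plain network $\widetilde H$.

Lemma 8 gives $f_*\in\mathcal F_\infty$ and $\mathcal E(f_*)\lesssim k^{-2\beta}\log n$. The depth is $O(\log^2n)$, the width is $O(k^D\log n)$, the weights are at most $n^C$, and no layer has more than $k^D$ copies. There are $O(k^d+\log^4n)=O(k^d)$ nonzero parameters. This is (7). Only the biases in stage 2 depend on $p_0$, so the class does not. ∎

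## Appendix C. Proofs for the Convergence Rate

**Proposition 9 (Oracle inequality).** *Let $\mathcal F=\mathcal F_{\rm WSNN}\cap\mathcal F_\infty$, where $L\lesssim(\log n)^2$, $s\ge1$ and $\|\mathbf d\|_\infty,\|\mathbf m\|_\infty,M\le n^C$. For every fixed $f_*\in\mathcal F$,*
$$\mathbb E\,\mathcal E(\widehat f)\le3\mathcal E(f_*)+Cs(\log n)^5/n.$$

*Proof.* For $x$ in the cube, write $\|f\|_x^2=\int_{\underline T}^{\overline T}\mathbb E\|f(\mu_tx+\sigma_tZ,t)\|_2^2\,\mathrm dt$. By (8) and the triangle inequality in $L^2$, all $f,g\in\mathcal F$ satisfy
$$0\le\ell_f\le\Lambda:=C(\log n)^2,\qquad|\ell_f(x)-\ell_g(x)|\le2\sqrt\Lambda\,\|f-g\|_x. \tag{11}$$

*A finite net.* Let $\Gamma=(\|\mathbf d\|_\infty+1)\|\mathbf m\|_\infty(M\vee1)$, and suppose that the parameters of $f$ and $g$ differ entrywise by at most $\delta$. For an input $z$, put $\zeta=1\vee\|z\|_\infty$. Induction in (5) shows that the outputs of layer $i$ are bounded by $\Gamma^i\zeta$ and differ by at most $i\delta\Gamma^i\zeta$. Hence $\|f-g\|_x\lesssim L\delta\Gamma^L(\log n)^{3/2}$. By (11), some $\delta$ with $\log(1/\delta)\lesssim(\log n)^3$ ensures $|\ell_f-\ell_g|\le1/n$ on the cube.

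Round all parameters down to multiples of $\delta$. Zeros stay zero, so at most $(n^C/\delta)^s$ rounded vectors occur. Choose one member of $\mathcal F$ for each vector that arises from $\mathcal F$. This gives a set $\mathcal G\subseteq\mathcal F$ with $\log|\mathcal G|\lesssim s(\log n)^3$, whose losses approximate every loss in $\mathcal F$ to within $1/n$.

*An exponential moment.* For $g\in\mathcal G$, put $\nu_g=\ell_g-\ell_{f_*}$. By (3) and (11),
$$|\nu_g|\le\Lambda,\qquad\mathbb E\nu_g(X_0)=\mathcal E(g)-\mathcal E(f_*),\qquad\mathbb E\nu_g(X_0)^2\le8\Lambda\{\mathcal E(g)+\mathcal E(f_*)\}.$$
Take $\lambda=1/(16\Lambda)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\mathbb Ee^{-\lambda\nu_g(X_0)}\le\exp\big(-\tfrac\lambda2\{\mathcal E(g)-3\mathcal E(f_*)\}\big).$$
So the variables $\xi_g=\frac12\{\mathcal E(g)-3\mathcal E(f_*)\}-\frac1n\sum_i\nu_g(X^i)$ satisfy $\mathbb Ee^{n\lambda\xi_g}\le1$. Summing over $g$ and applying Jensen's inequality gives $\mathbb E\max_g\xi_g\le16\Lambda\log|\mathcal G|/n$.

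Let $g\in\mathcal G$ represent $\widehat f$. Minimality of $\widehat f$ gives $\frac1n\sum_i\nu_g(X^i)\le1/n$, and (3) gives $\mathcal E(\widehat f)\le\mathcal E(g)+1/n$. Therefore
$$\mathcal E(\widehat f)\le3\mathcal E(f_*)+2\max_{g\in\mathcal G}\xi_g+3/n.$$
Take expectations. ∎

**Lemma 10 (Sampling error).** *For every value of the data,*
$$d_{\rm TV}(p_0,\widehat p)\lesssim\sigma_{\underline T}^{\beta\wedge1}+\mathcal E(\widehat f)^{1/2}+\mu_{\overline T}.$$

*Proof.* We bound three errors and add them.

*Early stopping.* Let $t=\underline T$, so that $\mu_t\ge\frac12$. For $x$ in the cube, put $Y=(x+\sigma_tZ)/\mu_t$. By (9), $p_t(x)\ge\mathbb Ep_0(Y)$. Since $1-\mu_t\le\sigma_t$, we have $\|Y-x\|_\infty\le\zeta:=2\sigma_t(1+\|Z\|_\infty)$. The point $Y$ lies in the cube unless $\|x\|_\infty>1-\zeta$, so
$$p_0(x)-p_0(Y)\le C\zeta^{\beta\wedge1}+K\,\mathbf 1\{\|x\|_\infty>1-\zeta\}.$$
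Taking expectations and integrating over the cube gives
$$d_{\rm TV}(p_0,p_t)=\int(p_0-p_t)_+\lesssim\mathbb E[\zeta^{\beta\wedge1}+\zeta]\lesssim\sigma_t^{\beta\wedge1}.$$

*The drift.* We use two classical facts.

- **Time reversal** (Anderson, 1982; Haussmann and Pardoux, 1986). If $\widehat f$ is replaced by $f_0$ in (4) and $Y_0\sim p_{\overline T}$, then $Y_t\sim p_{\overline T-t}$ for $0\le t\le\overline T-\underline T$.
- **Girsanov's theorem** (Liptser and Shiryaev, 2001, Chapter 7). Let two diffusions on a compact time interval have the same initial law and the same continuous, positive, deterministic noise level $a_t$. Suppose that their drifts $b,b'$ are continuous, and Lipschitz in space uniformly in time. Then the Kullback–Leibler divergence of the first path law from the second is $\frac12\int a_t^{-2}\,\mathbb E\|b-b'\|_2^2(Y_t,t)\,\mathrm dt$, where $Y$ is the first diffusion.

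The network $\widehat f$ is Lipschitz. So is $f_0(\cdot,t)$, uniformly for $t\ge\underline T$, because its Jacobian is $\mu_t^2\sigma_t^{-4}\operatorname{Cov}(X_0\mid X_t=x)-\sigma_t^{-2}\mathbb I_D$. If both equations start from $p_{\overline T}$, the divergence is thus at most $\overline\tau\,\mathcal E(\widehat f)$. By Pinsker's inequality, the terminal law of (4) started from $p_{\overline T}$ is within $C\mathcal E(\widehat f)^{1/2}$ of $p_{\underline T}$ in total variation.

*Initialization.* Starting (4) from $\phi_1$ instead changes its terminal law by at most $d_{\rm TV}(p_{\overline T},\phi_1)$. Write $\mu=\mu_{\overline T}$. Convexity and the formula for the divergence between Gaussians give
$$\mathrm{KL}(p_{\overline T}\,\|\,\phi_1)\le\tfrac12\big\{\mu^2\,\mathbb E\|X_0\|_2^2-D\mu^2-D\log(1-\mu^2)\big\}\le D\mu^2,$$
because $\|X_0\|_2^2\le D$ and $\mu^2\le\frac12$. Apply Pinsker's inequality again. ∎

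### C.1 Proof of Theorem 1

Take the class of Theorem 2. Proposition 9 gives
$$\mathbb E\,\mathcal E(\widehat f)\lesssim k^{-2\beta}\log n+k^d(\log n)^5/n\lesssim n^{-\frac{2\beta}{2\beta+d}}(\log n)^5.$$
We also have $\sigma_{\underline T}^2\le2\overline\tau n^{-\tau_{\min}}$ and $\mu_{\overline T}\le n^{-\underline\tau\tau_{\max}}$. The conditions on $\tau_{\min}$ and $\tau_{\max}$ therefore give $\sigma_{\underline T}^{\beta\wedge1}+\mu_{\overline T}\lesssim n^{-\beta/(2\beta+d)}$. Lemma 10 and Jensen's inequality finish the proof. ∎

### C.2 Proof of Theorem 3

Put $e_{j,0}=g_{j,1}$ and $e_{j,i}=g_{j,2^i}-g_{j,2^{i-1}}$ for $i\ge1$. By (6), $g_j=\sum_{i\ge0}e_{j,i}$ and $\|e_{j,i}\|_\infty\lesssim2^{-\beta i}$. With $N=\lceil\log_2k\rceil$, let
$$q(x)=\sum_{i_1+\dots+i_J\le N}\ \prod_{j=1}^Je_{j,i_j}(x_{I_j}).$$
Then
$$\|p_0-q\|_\infty\lesssim\sum_{l>N}(l+1)^{J-1}2^{-\beta l}\lesssim k^{-\beta}(\log n)^{J-1}.$$

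The function $e_{j,i}$ is a polynomial with bounded coefficients on each of $2^{di}$ cells. Choosing one cell for each factor shows that the term indexed by $(i_1,\dots,i_J)$ is a sum of at most $2^{d(i_1+\dots+i_J)}$ patches. So $q$ is a sum of $O(k^d(\log n)^{J-1})$ patches.

After clipping the input, give each patch its own small network approximating $\Psi$, with its description entered as biases. Choose the accuracy so that the errors sum to at most $n^{-A}$. Add the outputs, carry $t^*$ along, and apply $\widetilde H$. The result is a plain network $f_*$ of the stated size, whose depth and widths do not depend on $p_0$.

By (L) and Lemma 8, $f_*\in\mathcal F_\infty$ and $\mathcal E(f_*)\lesssim k^{-2\beta}(\log n)^{2J-1}$. Proposition 9 now gives
$$\mathbb E\,\mathcal E(\widehat f)\lesssim n^{-\frac{2\beta}{2\beta+d}}\big\{(\log n)^{2J-1}+(\log n)^{J+8}\big\},$$
and we conclude as in Section C.1. ∎
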